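# A short proof of global convergence for a nonmonotone quasi-Newton algorithm for nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Huang's global convergence theorem for a quasi-Newton algorithm with a Jacobian-free nonmonotone line search. As in the original analysis, the Jacobian is symmetric, bounded and uniformly positive definite, the quasi-Newton direction solves the Newton equation with a small relative error, and the line search parameter lies below a threshold. The proof passes to the limit along one subsequence on which the merit function tends to its limit superior. It needs no induction across the memory window, no lower bound on the step lengths and no Lipschitz condition on the Jacobian. We give explicit sufficient bounds for both parameters, and for the BFGS update we allow any relative error bound below one. The threshold occurs in the original proof but not in the original statement. An example shows that the statement is false without it.

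**Keywords:** nonlinear equations; quasi-Newton method; nonmonotone line search; global convergence

## 1 Introduction

Let $e:\Re^n\to\Re^n$ be continuously differentiable. We are concerned with the system

$$e(x)=0,\quad x\in\Re^n, \tag{1.1}$$

and its merit function $p(x)=\frac12\|e(x)\|^2$. Huang [1] solves (1.1) by the iteration $x_{k+1}=x_k+\alpha_kd_k$, in which

$$B_kd_k+e(x_k)=0 \tag{1.2}$$

for a symmetric positive definite matrix $B_k$. The step length is found by backtracking on the test

$$p(x_k+\alpha_kd_k)\le p(x_{l(k)})+\sigma\alpha_ke(x_k)^Td_k, \tag{1.3}$$

where $l(k)$ is an index $j\in[\max\{k-M,0\},k]$ that maximizes $p(x_j)$. The test is a Jacobian-free variant of that of Zhu [2]. The main theorem of [1], Theorem 3.1 there, asserts that $\|e(x_k)\|\to0$.

The difficulty is that (1.3) compares $p(x_{k+1})$ with a maximum of earlier values, so it does not telescope. Earlier work on tests of this type meets the difficulty in the following ways.

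(i) Grippo, Lampariello and Lucidi [3] show that the steps with indices $l(k)-1$ tend to zero. They extend this by induction to the indices $l(k)-j$, and thence to all indices. The proof in [1] quotes this induction, together with several estimates of Yuan and Lu [4]. The induction is still used in recent work; see [5, Lemma 3.7] and [6, Proposition 4.1].

(ii) Dai [7] assumes a Lipschitz continuous gradient and bounds the step lengths from below. He then sums the decreases of the maxima over successive blocks of iterations. A growth estimate for the gradient carries the conclusion from one index in each block to the others. Azmi and Bernreuther [8] use a related block argument for nonsmooth problems.

(iii) Grapiglia and Sachs [9] deduce convergence results for general nonmonotone rules from worst-case complexity bounds, again for Lipschitz continuous gradients.

Nonmonotone backtracking for inexact Newton methods has also been studied by Bonettini [10].

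For problem (1.1), nothing has to be carried from one index to another. Since $p\ge0$, it is enough to show that $\limsup p(x_k)=0$, and this can be decided on a single subsequence. Looking at the steps that lead to the largest values of $p$ is the opening move of [3]. The limit argument that we apply to these steps is the classical one for the Armijo rule [11, Proposition 1.2.1]. Our observation is that these two ingredients already finish the proof. The contributions are as follows.

- The global convergence theorem of [1] is proved from three elementary inequalities and one convergent subsequence. No lemma of [1–4] and no other convergence theorem is used.
- The analysis in [1] relies on two conditions that it does not quantify: the relative error $\epsilon_*$ is small (Assumption B there), and $\sigma<\delta^*$ (just before (3.21) there). We keep both and show that $\epsilon_*<m_*/M^*$ and $\sigma<(1-\epsilon_*)m_*$ suffice, where $m_*$ and $M^*$ bound the spectrum of the Jacobian.
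- With $\sigma<\delta^*$ retained, every $\epsilon_*\in(0,1)$ is allowed if the $B_k$ are bounded or are generated by the BFGS formula.
- The condition on $\sigma$ cannot be deleted, even for BFGS. The condition on $\epsilon_*$ cannot be deleted for arbitrary positive definite $B_k$.

The separate local result on unit steps [1, Theorem 3.2] is not discussed here.

Section 2 recalls the algorithm, Section 3 contains the proof, Section 4 gives the examples, and Section 5 concludes. We write $\|\cdot\|$ for the Euclidean norm, $\nabla e$ for the Jacobian, and $e_k$ for $e(x_k)$.

## 2 Algorithm

In [1] the initial point is supplied by a conjugate gradient phase. That phase plays no part in the convergence analysis, so we allow any initial point. As the theorem is asymptotic, the stopping tolerance is zero.

**Algorithm 1** (Main algorithm of [1])

*Step 0:* Take $x_0\in\Re^n$, a symmetric positive definite $B_0$, numbers $r,\sigma\in(0,1)$ and an integer $M\ge1$. Set $k:=0$.

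*Step 1:* If $e_k=0$, stop. Otherwise obtain $d_k$ from (1.2).

*Step 2:* Take for $\alpha_k$ the first of $1,r,r^2,\ldots$ that satisfies (1.3).

*Step 3:* Set $x_{k+1}=x_k+\alpha_kd_k$.

*Step 4:* Choose a symmetric positive definite $B_{k+1}$, increase $k$ by one, and return to Step 1.

**Remark** (i) Step 4 covers every quasi-Newton update that preserves symmetry and positive definiteness. The one implemented in [1] is the BFGS update

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k},\qquad s_k=x_{k+1}-x_k,\quad y_k=e_{k+1}-e_k. \tag{2.1}$$

(ii) Since $e_k^Td_k=-d_k^TB_kd_k<0$, the test (1.3) gives $p(x_{k+1})\le p(x_{l(k)})$. Hence $p(x_k)\le p(x_0)$ for every iterate.

## 3 Convergence analysis

By the last remark, all iterates lie in

$$\Omega=\{x:\|e(x)\|\le\|e_0\|\}.$$

The following two assumptions are those of [1].

**Assumption A** There are an open convex set $\Omega_1\supset\Omega$ and constants $M^*\ge m_*>0$ such that, for each $x\in\Omega_1$, the matrix $\nabla e(x)$ is symmetric with eigenvalues in $[m_*,M^*]$.

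**Assumption B** There is a constant $\epsilon_*\in(0,1)$ such that, at every iteration,

$$\|(\nabla e(x_k)-B_k)d_k\|\le\epsilon_*\|e_k\|.$$

In view of (1.2), Assumption B is the inexact Newton condition of [12]. In [1] it also requires $\epsilon_*$ to be small. We state that requirement explicitly where it is needed.

**Lemma 3.1** *Suppose that Assumptions A and B hold. With $b=1/M^*-\epsilon_*/m_*$ and $\delta^*=(1-\epsilon_*)m_*$, every iteration satisfies*

$$\|d_k\|\le 2\|e_k\|/m_*, \tag{3.1}$$

$$e_k^Td_k\le-b\|e_k\|^2, \tag{3.2}$$

$$\nabla p(x_k)^Td_k\le\delta^*e_k^Td_k. \tag{3.3}$$

*Proof* Put $J=\nabla e(x_k)$ and $v=Jd_k+e_k$. Then $\|v\|\le\epsilon_*\|e_k\|$ and $d_k=J^{-1}(v-e_k)$. This gives (3.1), and also

$$e_k^Td_k=e_k^TJ^{-1}v-e_k^TJ^{-1}e_k\le(\epsilon_*/m_*-1/M^*)\|e_k\|^2.$$

The symmetric matrix $S=I-\delta^*J^{-1}$ has its eigenvalues in $[\epsilon_*,1]$, and $\nabla p(x_k)^Td_k=e_k^TJd_k$. Therefore

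$$\nabla p(x_k)^Td_k-\delta^*e_k^Td_k=e_k^TSv-e_k^TSe_k\le\epsilon_*\|e_k\|^2-\epsilon_*\|e_k\|^2=0.\qquad\square$$

From now on, $\delta^*$ may be $(1-\epsilon_*)m_*$ or any other constant for which (3.3) holds at every iteration. With this convention, $\sigma<\delta^*$ is exactly the condition used before (3.21) in [1].

**Lemma 3.2** *Suppose that Assumptions A and B hold and that $\sigma<\delta^*$. Then Step 2 ends after finitely many trials.*

*Proof* As $\alpha\downarrow0$, the quotient $[p(x_k+\alpha d_k)-p(x_k)]/\alpha$ tends to $\nabla p(x_k)^Td_k\le\delta^*e_k^Td_k<\sigma e_k^Td_k$. Since $p(x_k)\le p(x_{l(k)})$, every sufficiently small $\alpha$ passes the test (1.3). $\square$

We can now prove the global convergence theorem.

**Theorem 3.1** *Suppose that Assumptions A and B hold, with $\epsilon_*<m_*/M^*$ and $\sigma<\delta^*$. Then Algorithm 1 either stops at a solution of (1.1) or generates an infinite sequence with*

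$$\lim_{k\to\infty}\|e_k\|=0.$$

*Proof* Suppose that the algorithm does not stop. By Lemma 3.2 it generates an infinite sequence. Integrating $\nabla e$ along the segment $[x_0,x_k]\subset\Omega_1$ gives

$$m_*\|x_k-x_0\|^2\le(e_k-e_0)^T(x_k-x_0)\le2\|e_0\|\,\|x_k-x_0\|.$$

So $\{x_k\}$ is bounded, and by (3.1) so is $\{d_k\}$. Let $L=\limsup_{k\to\infty}p(x_k)$, and choose a subsequence of indices $k$ along which

$$p(x_{k+1})\to L,\qquad (x_k,d_k,\alpha_k)\to(\bar x,\bar d,\bar\alpha). \tag{3.4}$$

We claim that $e(\bar x)^T\bar d\ge0$.

Suppose first that $\bar\alpha>0$. Since $l(k)\to\infty$, we have $\limsup p(x_{l(k)})\le L$. Thus (1.3) gives $L\le L+\sigma\bar\alpha\,e(\bar x)^T\bar d$, and the claim follows.

Suppose next that $\bar\alpha=0$. For large $k$ in the subsequence, the trial step $\alpha_k/r$ was rejected. Since $p(x_{l(k)})\ge p(x_k)$, the mean value theorem gives $\theta_k\in(0,\alpha_k/r)$ with

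$$\sigma e_k^Td_k<\frac{p(x_k+(\alpha_k/r)d_k)-p(x_k)}{\alpha_k/r}=\nabla p(x_k+\theta_kd_k)^Td_k.$$

Taking limits here and in (3.3), we obtain $\sigma e(\bar x)^T\bar d\le\nabla p(\bar x)^T\bar d\le\delta^*e(\bar x)^T\bar d$. The claim follows because $\sigma<\delta^*$.

As $b>0$, the claim and (3.2) force $e(\bar x)=0$. Then $\bar d=0$ by (3.1), and so

$$L=p(\bar x+\bar\alpha\bar d)=p(\bar x)=0.\qquad\square$$

**Remark** The only properties of $l(k)\le k$ used so far are $p(x_{l(k)})\ge p(x_k)$ and $l(k)\to\infty$. Theorem 3.1 therefore remains true for a variable, even unbounded, memory $M_k\ge0$ with $k-M_k\to\infty$.

This completes the proof of the main theorem, and the rest of the paper concerns its hypotheses. The proof in [1] uses the properties (i) and (ii) below, the second being part of (3.10) there. Either one can replace our bound on $\epsilon_*$, so that bound loses none of the cases covered by the original argument. For the BFGS update no replacement is needed. The trace argument used for that case is due to Powell [13]; see also Byrd and Nocedal [14].

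**Corollary 3.1** *Suppose that Assumptions A and B hold, with any $\epsilon_*\in(0,1)$, and that $\sigma<\delta^*$. The conclusion of Theorem 3.1 holds in each of the following cases:*

(i) *$\{B_k\}$ is bounded;*

(ii) *$-e_k^Td_k\ge b_2\|d_k\|^2$ for all $k$ and some $b_2>0$;*

(iii) *$\{B_k\}$ is generated by (2.1).*

*Proof* The bound on $\epsilon_*$ served only to give (3.2), with some $b>0$, along the subsequence (3.4). We obtain this in each case.

(i) We have $-e_k^Td_k=e_k^TB_k^{-1}e_k\ge\|e_k\|^2/\sup_j\|B_j\|$.

(ii) Assumption B gives $(1-\epsilon_*)\|e_k\|\le\|\nabla e(x_k)d_k\|\le M^*\|d_k\|$. Hence $b=b_2(1-\epsilon_*)^2/(M^*)^2$ will do.

(iii) We have $y_k=G_ks_k$, where $G_k=\int_0^1\nabla e(x_k+\tau s_k)\,d\tau$ is symmetric with eigenvalues in $[m_*,M^*]$. Thus $y_k^Ts_k>0$, so that (2.1) preserves positive definiteness, and $\|y_k\|^2\le M^*y_k^Ts_k$. Put

$$t_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}=\frac{\|e_k\|^2}{-e_k^Td_k}>0.$$

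Taking traces in (2.1) gives $0<\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k-t_k+M^*$. Hence

$$\sum_{k<N}t_k\le\operatorname{tr}B_0+NM^*\quad\text{for all }N.$$

Divide the indices into consecutive blocks of length $M+1$, and let $T=2(M+1)M^*$. There are infinitely many blocks on which every $t_k\le T$, since otherwise the sum would be at least $2NM^*-O(1)$.

In each such block choose an index $k$ that maximizes $p(x_{k+1})$. By (1.3), the largest of $M+1$ consecutive values of $p$ bounds all later values, so $p(x_{k+1})\ge L$. Along the chosen indices we therefore have $p(x_{k+1})\to L$, and (3.2) holds with $b=1/T$. It remains to select the subsequence (3.4) from these indices. $\square$

## 4 Examples

This section shows why the two parameter conditions are present. For $e(x)=m_*x$ with $B_0=m_*I$ and $x_0\ne0$, the first test (1.3) reduces to $\sigma\le m_*(1-\alpha_0/2)$. No step is accepted if $\sigma\ge m_*$, so the threshold $(1-\epsilon_*)m_*$ is optimal up to the factor $1-\epsilon_*$.

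In the next two examples every line search terminates, and yet $e_k\not\to0$. Each scalar function below is chosen to be continuously differentiable, with positive derivative, and affine outside a bounded interval. Assumption A then holds with $\Omega_1=\Re^n$. Such choices exist because a positive continuous function on an interval can have any prescribed positive end values and any prescribed positive integral.

**Example 1** (The condition on $\sigma$) Fix any $r,\sigma\in(0,1)$ and $M\ge1$, and put $\mu=\sigma/(8(M+1))$. Choose $e:\Re\to\Re$ with

$$e(x)=2-\mu+\mu x\ \ (x\le0),\qquad e(1)=e'(1)=2,\qquad e(x)=4x-4\ \ (x\ge2).$$

Start from $x_0=2$ and $B_0=4$, and use (2.1), which here reads $B_{k+1}=y_k/s_k$. Since $p(x_0)=8$, the first two unit steps are accepted. They give $x_1=1$, $B_1=2$, $x_2=0$ and $B_2=\mu$.

For $k\ge2$, as long as the algorithm runs, we have $x_k\le0$, $B_k=\mu$ and $e_{k+1}=(1-\alpha_k)e_k$. Thus $B_k=e'(x_k)$ at every iteration, and Assumption B holds for every $\epsilon_*$. The values $p(x_k)$ decrease strictly, so $l(k)=\max\{k-M,0\}$. For $k\ge1$ we have $p(x_{l(k)})>p(x_k)$, and the line search terminates by continuity.

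For $k\ge2$,

$$p(x_k)-p(x_{k+1})\le\alpha_ke_k^2=-\mu\alpha_ke_kd_k.$$

Summing and using (1.3), we find for $N\ge2$ that

$$\frac{\sigma}{\mu}\bigl[p(x_2)-p(x_{N+1})\bigr]\le\sum_{k=0}^N\bigl[p(x_{l(k)})-p(x_{k+1})\bigr]\le(M+1)p(x_0)=\frac{\sigma}{\mu}.$$

As $p(x_2)=(2-\mu)^2/2>3/2$, it follows that $p(x_{N+1})>1/2$. The algorithm never stops, and $e_k>1$ for all $k$. Hence Theorem 3.1 of [1] is false if it is read without the condition on $\sigma$ that its proof uses.

**Example 2** (The condition on $\epsilon_*$) Fix $\epsilon_*\in(0,1)$ and put $t=\epsilon_*/3$. Let $e(u,w)=(g(u),h(w))^T$, where

$$g(0)=-1,\quad g'(0)=1/t,\quad g(u)=2u/t\ \ (u\ge t),$$

$$h(0)=h'(0)=t,\quad h(w)=2w\ \ (w\ge1).$$

Put $\eta_j=2^{-j}t$ and $z_j=(t(1+\eta_j),1)^T$, so that $p(z_j)=2(1+\eta_j)^2+2$. We check that $z_0,0,z_1,0,z_2,\ldots$ is a run of Algorithm 1 satisfying Assumption B, for any $r,\sigma\in(0,1)$ and $M\ge1$.

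At $z_j$ take $B_k=\nabla e(z_j)$, which gives $d_k=-z_j$. The unit step is accepted because

$$p(z_j)-\sigma e(z_j)^Tz_j\ge2(1-t)(1+\eta_j)^2>1>p(0).$$

At $0$ we have $e(0)^Tz_{j+1}=-t\eta_{j+1}<0$. Hence some symmetric positive definite $B_k$ satisfies $B_kz_{j+1}=-e(0)$, and this choice gives $d_k=z_{j+1}$. Assumption B holds because

$$\|\nabla e(0)z_{j+1}+e(0)\|=\|(\eta_{j+1},2t)\|\le3t\le\epsilon_*\|e(0)\|.$$

The unit step is accepted because $p(z_j)-p(z_{j+1})\ge4\eta_{j+1}\ge\sigma t\eta_{j+1}$.

Along this run $\|e_k\|>1$, however small $\sigma$ is. The matrices are chosen freely rather than by a secant update, and they are unbounded by Corollary 3.1(i). So for general positive definite $B_k$, the smallness of $\epsilon_*$ has to be measured against the problem, as it is in Theorem 3.1.

**Remark** Replacing $e(x)$ by $\lambda e(x/\lambda)$ and $x_0$ by $\lambda x_0$, with $\lambda>0$, multiplies all iterates and residuals by $\lambda$. The initial residual in either example can thus be made to meet any positive tolerance of the conjugate gradient phase of [1].

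## 5 Conclusion

Under Assumptions A and B, with $\epsilon_*<m_*/M^*$ and $\sigma<\delta^*$, the global convergence of Huang's algorithm follows from the ordinary Armijo limit argument, applied once to steps along which $p(x_{k+1})$ tends to its limit superior. The memory of the line search then needs no separate analysis. The bound on $\epsilon_*$ can be dropped for bounded matrices and for the BFGS update, whereas some bound on $\sigma$ is needed even in those cases.
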